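\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\Mk}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\smallbreak\noindent\textbf{Step #1.}\,(\textit{#2}).}

\begin{document}
\title{Evolutionary feature weighting:\\ only two mixtures of the four strategies converge on all data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evolutionary feature weighting updates a probability vector by a replicator rule built from a data matrix. Daniilidis, Dom\'inguez Corella and Wissgott proved convergence for the dominant and balanced strategies, which see only column averages. We study the two-parameter family obtained by mixing in Wissgott's altruistic and selfish strategies, with Euclidean kinships and small step size. Exactly two mixtures converge on all non-degenerate data: the known one, and a new one whose limit depends on covariances. Every other mixture reproduces any smooth flow on a closed manifold, up to a change of speed and an arbitrarily small $C^1$ error, on an attracting invariant manifold and for an open set of suitably large data matrices. In particular, the convergence and uniqueness recently asserted for the altruistic--selfish pair are false. We also determine which mixtures never discard a feature.

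\smallskip\noindent\textbf{Keywords:} feature weighting, replicator dynamics, multi-objective optimization, invariant manifolds.
\end{abstract}

\section{Introduction, data problem, and theoretical results}

Anyone who ranks offers, designs or policies by a weighted sum of their features has to choose the weights. Evolutionary feature weighting \cite{W25} leaves this choice to the data: features compete as genes, options compete as organisms, and the weights follow a replicator rule. The output is meaningful when the simulation settles at a point that does not depend on where it started.

\smallbreak\noindent
Four strategies have been proposed for this competition. For the \emph{dominant} and \emph{balanced} ones, Daniilidis, Dom\'inguez Corella and Wissgott \cite{DDW} prove global convergence to an explicit equilibrium. That equilibrium depends only on the column averages, and they leave richer strategies open. The \emph{altruistic} and \emph{selfish} strategies respond to correlations, and \cite[Section V.E]{W25} proposes mixing all four. In \cite{W26}, two requirements are imposed on any choice of strategies: on all data, the weights must converge to a unique equilibrium, and no feature may die out. Theorems 3 and 4 of that paper assert that the altruistic--selfish pair meets both under a rank condition.

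\smallbreak\noindent
We decide both requirements for every mixture, for small step size. Survival of the features is governed by one linear inequality in the two mixing parameters. Convergence holds at exactly two points of the parameter square. At every other point, including the altruistic--selfish pair, suitable data make the weights imitate any prescribed flow on a closed manifold. The statements follow below and are proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} contains a counterexample that can be checked by hand, and Section~\ref{sec:disc} discusses the mechanism and earlier work.

\subsection{The data problem}

The input is a normalized matrix $\Phi\in[0,1]^{n\times m}$ with $n,m\ge2$. Its rows are the options and its columns are the features. Weights belong to the standard simplex $\K^{m-1}\subset\R^m$, whose relative interior is $\K_+^{m-1}$. A weight $\gamma$ gives option $i$ the score $r_i:=\sum_j\gamma_j\Phi_{ij}$.

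Write $\widetilde\Phi_j$ for the average of column $j$ and $\widehat\Phi_i$ for the average of row $i$. Following \cite{W26}, define the kinships and dispersions
\begin{align*}
\kappa^g_{jl}&:=1-\frac{\|\Phi_{\cdot j}-\Phi_{\cdot l}\|}{n},&
\nu^g&:=\frac1{m^2}\sum_{j,l}|\widetilde\Phi_j-\widetilde\Phi_l|,\\
\kappa^\omega_{it}&:=1-\frac{\|\Phi_{i\cdot}-\Phi_{t\cdot}\|}{m},&
\nu^\omega&:=\frac1{n^2}\sum_{i,t}|\widehat\Phi_i-\widehat\Phi_t|.
\end{align*}
We take $\|\cdot\|$ to be the Euclidean norm, so that
\begin{equation}\label{eq:kin}
1-n^{-1/2}\le\kappa^g_{jl}\le1,\qquad 1-m^{-1/2}\le\kappa^\omega_{it}\le1.
\end{equation}
We call $\Phi$ \emph{admissible} if $\nu^g,\nu^\omega>0$ and no column is constant. Admissible matrices form an open dense set, and all data below are assumed admissible.

For $u,u'\in\R^n$ we put $\langle u,u'\rangle:=\frac1n\sum_iu_iu'_i$, $|u|^2:=\langle u,u\rangle$, $\bar u:=\langle u,\one\rangle$ and $u^\circ:=u-\bar u\one$. Column $j$ is represented by $u_j:=\Phi_{\cdot j}-\frac12\one$.

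\subsection{Algorithm and convergence results}

In the form given in \cite[Section III.D]{W26}, the four strategies are
\begin{align*}
\Delta^{\rm dom}_{ij}&:=\gamma_j\Big(\Phi_{ij}-\frac12\Big),&
\Delta^{\rm alt}_{ij}&:=\frac{\Delta^{\rm dom}_{ij}}{\nu^g}\sum_{l}\kappa^g_{jl}\gamma_l(\Phi_{il}-\Phi_{ij}),\\
\Delta^{\rm bal}_{ij}&:=-2\Big(\gamma_j\Phi_{ij}-\frac{r_i}m\Big),&
\Delta^{\rm sel}_{ij}&:=\frac{\Delta^{\rm bal}_{ij}}{n\,\nu^\omega}\sum_t\kappa^\omega_{it}(r_i-r_t).
\end{align*}
We combine them by the rule of \cite{W25}, which was stated there for an earlier scaling of the strategies. A \emph{mixture} is a point $(\alpha,\beta)\in[0,1]^2$, and it defines
\[
\Delta_j(\gamma):=\frac1n\sum_{i=1}^n\Big[(1-\alpha)\Delta^{\rm dom}_{ij}+\alpha\Delta^{\rm alt}_{ij}+(1-\beta)\Delta^{\rm bal}_{ij}+\beta\Delta^{\rm sel}_{ij}\Big].
\]
The mixture $(0,0)$ is the one analyzed in \cite{DDW}, and $(1,1)$ is the altruistic--selfish pair. The algorithm with step size $h>0$ starts from $\gamma^0\in\K_+^{m-1}$ and iterates
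\begin{equation}\label{eq:alg}
\gamma^{k+1}=T_h(\gamma^k),\qquad T_h(\gamma)_j:=\frac{\gamma_j(1+h\Delta_j(\gamma))}{\sum_l\gamma_l(1+h\Delta_l(\gamma))}.
\end{equation}
Its continuous-time version is
\begin{equation}\label{eq:ode}
\dot\gamma=R_\Phi(\gamma),\qquad R_\Phi(\gamma)_j:=\gamma_j\Big(\Delta_j(\gamma)-\sum_l\gamma_l\Delta_l(\gamma)\Big).
\end{equation}
Set
\[
c_0:=1-\beta,\qquad c_1:=1+\alpha-2\beta,\qquad a:=\alpha/\nu^g,\qquad b:=\beta/\nu^\omega,
\]
and define a positive semidefinite matrix $C$ and the \emph{interaction matrix} $M$ by
\begin{align}
C_{jl}&:=\frac1{n^2}\sum_{i,t}\kappa^\omega_{it}(\Phi_{ij}-\Phi_{tj})(\Phi_{il}-\Phi_{tl}),\notag\\
M_{jl}&:=c_0+c_1\bar u_j+a\,\kappa^g_{jl}\langle u_j,u_j-u_l\rangle+b\,C_{jl}.\label{eq:M}
\end{align}
We also fix the notation
\[
f_j(\gamma):=\gamma_j(M\gamma)_j,\qquad L:=\max_{j,l}|M_{jl}|,\qquad \mu:=\min_{\gamma\in\K^{m-1}}\gamma^\top M\gamma,\qquad h_0:=\frac1{4L}\in(0,\infty].
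\]
Throughout, $h\in(0,h_0)$.

\begin{lemma}[Normal form of the algorithm]\label{lem}
There is a continuous function $\rho\ge0$ on $\K^{m-1}$ with $\Delta_j=\rho-f_j$ for all $j$. The vector $T_h(\gamma)$ is the normalization of
\begin{equation}\label{eq:un}
\gamma'_j:=\gamma_j\big(1-\tau f_j(\gamma)\big),\qquad \tau:=\frac h{1+h\rho(\gamma)}.
\end{equation}
In particular, $T_h$ maps $\K_+^{m-1}$ into itself, and its equilibria there are the solutions of $f_1=\dots=f_m$.
\end{lemma}

The first question is whether a feature can be lost.

\begin{proposition}[Survival of all features]\label{prop}
\leavevmode
\begin{itemize}
\item[$(a)$] If $\mu>0$, every sequence generated by \eqref{eq:alg} satisfies
\[
\liminf_{k\to\infty}\ \min_j\gamma^k_j\ \ge\ \frac1{2m}\Big(\frac{\mu}{4mL}\Big)^m.
\]
\item[$(b)$] If $4\beta\le3+\alpha$, then $\mu>0$ for every admissible $\Phi$.
\item[$(c)$] If $4\beta>3+\alpha$, there are an admissible $\Phi$ and a nonempty open set of initial weights for which $\gamma^k$ tends to a vertex of the simplex.
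\end{itemize}
\end{proposition}

Next come two criteria for convergence that can be read off from $M$.

\begin{theorem}[Convergence to a unique equilibrium]\label{thm:conv}
Assume that $\mu>0$, and that $M$ is symmetric positive semidefinite or has only positive entries. Then there is exactly one equilibrium $\gamma^*\in\K_+^{m-1}$, and every sequence generated by \eqref{eq:alg} converges to it. The assumptions hold for every admissible $\Phi$ when $(\alpha,\beta)$ is $(0,0)$ or $(0,\frac12)$.
\end{theorem}

For $(0,0)$ this is known from \cite{DDW}, with a larger range of step sizes. For $(0,\frac12)$ the limit is characterized by the condition that
\[
\gamma^*_j\big(\nu^\omega+(C\gamma^*)_j\big)\quad\text{does not depend on } j,
\]
so it takes the covariances of the features into account. Our main result concerns all remaining mixtures. An invariant set is called \emph{attracting} if it is asymptotically stable.

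\begin{theorem}[Universality of all other mixtures]\label{thm:univ}
Let $(\alpha,\beta)\in[0,1]^2\setminus\{(0,0),(0,\frac12)\}$. Let $Y$ be a smooth vector field on a compact manifold $\N$ without boundary, and let $\eps_0>0$. There are integers $n,m$, a nonempty open set $\mathcal O$ of admissible $n\times m$ matrices, and constants $\vartheta,h_1>0$ such that the following holds for every $\Phi\in\mathcal O$.
\begin{itemize}
\item[$(a)$] There is a $C^2$ embedding $\iota:\N\to\K_+^{m-1}$ whose image is invariant and attracting for \eqref{eq:ode}, and the vector field induced on $\N$ by $\vartheta R_\Phi$ is $\eps_0$-close to $Y$ in $C^1$.
\item[$(b)$] For every $h\in(0,h_1)$ there is a $C^1$ embedding $\iota_h:\N\to\K_+^{m-1}$ whose image is invariant and attracting for $T_h$, and $\iota_h^{-1}\circ T_h^{\lceil\vartheta/h\rceil}\circ\iota_h$ is $\eps_0$-close in $C^1$ to the time-one map of $Y$.
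\end{itemize}
\end{theorem}

\begin{corollary}[Classification of the mixtures]\label{cor}
The algorithm converges for all admissible data, all sufficiently small step sizes and all interior initial weights if and only if $(\alpha,\beta)\in\{(0,0),(0,\frac12)\}$. For every other mixture, each of the following occurs on a nonempty open set of data matrices, both for \eqref{eq:ode} and for \eqref{eq:alg} with all sufficiently small $h$:
\begin{itemize}
\item[$(a)$] there are at least as many attracting interior equilibria as a prescribed number;
\item[$(b)$] from a nonempty open set of initial weights, the weights do not converge and the option with the highest score changes infinitely often;
\item[$(c)$] there is an attracting set on which every orbit has a positive Lyapunov exponent.
\end{itemize}
For $(\alpha,\beta)=(1,1)$, each of these open sets can be chosen to contain matrices with pairwise distinct columns and $\det M\ne0$.
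\end{corollary}

For $(\alpha,\beta)=(1,1)$, equation \eqref{eq:ode} is equation (43) of \cite{W26}, whose matrix is $-M$. The corollary therefore disproves the convergence and uniqueness statements in \cite[Theorems 3 and 4]{W26}. Survival of all features was deduced there from convergence. Proposition~\ref{prop} shows that it does hold for the algorithm, with no rank condition.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem}}
Averaging over $i$, and using the symmetry of $\kappa^\omega$ in the last case, turns the dominant, balanced, altruistic and selfish terms into
\begin{gather*}
\gamma_j\bar u_j,\qquad -\gamma_j(1+2\bar u_j)+\frac2m\sum_l\gamma_l\widetilde\Phi_l,\\
-\frac{\gamma_j}{\nu^g}\sum_l\kappa^g_{jl}\langle u_j,u_j-u_l\rangle\gamma_l,\qquad
-\frac{\gamma_j(C\gamma)_j}{\nu^\omega}+\frac{\gamma^\top C\gamma}{m\nu^\omega}.
\end{gather*}
Hence $\Delta_j=\rho-f_j$ with $\rho:=\frac1m\big(2c_0\sum_l\gamma_l\widetilde\Phi_l+b\,\gamma^\top C\gamma\big)\ge0$. It follows that $1+h\Delta_j=(1+h\rho)(1-\tau f_j)$. This is positive, since $|f_j|\le L\gamma_j$ and $\tau L\le\frac14$. Note also that $\tau$ is bounded below by a positive constant on the simplex. \hfill$\square$

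\subsection{Proof of Proposition \ref{prop}}
To prove $(a)$, put $\gamma_{\min}:=\min_j\gamma_j$ and $V(\gamma):=\sum_j\log(\gamma_j/\gamma_{\min})$. This function is invariant under scaling, and on $\K_+^{m-1}$ it satisfies
\begin{equation}\label{eq:V}
-\log(m\gamma_{\min})\le V(\gamma)\le-m\log\gamma_{\min}.
\end{equation}
We have $\sum_j\log(1-\tau f_j)\le-\tau\gamma^\top M\gamma\le-\tau\mu$. Since $t\mapsto t(1-\tau Lt)$ increases on $[0,1]$, the vector \eqref{eq:un} also satisfies $\gamma'_j\ge\gamma_{\min}(1-\tau L\gamma_{\min})$ for all $j$. Therefore
\[
V(T_h(\gamma))-V(\gamma)\le\tau\,(2mL\gamma_{\min}-\mu).
\]
The right-hand side is always at most $\frac12$. By \eqref{eq:V}, it is at most $-\tau\mu/2$ when $V(\gamma)\ge V_0:=m\log(4mL/\mu)$. Thus $V(\gamma^k)\le V_0+\frac12$ for all large $k$, and \eqref{eq:V} gives the bound.

For $(b)$, observe that
\[
\gamma^\top M\gamma=\sum_j\gamma_j(c_0+c_1\bar u_j)+\frac a2\sum_{j,l}\kappa^g_{jl}\gamma_j\gamma_l|u_j-u_l|^2+b\,\gamma^\top C\gamma.
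\]
The affine function $c_0+c_1t$ equals $\frac12(1-\alpha)$ at $t=-\frac12$ and $\frac12(3+\alpha-4\beta)$ at $t=\frac12$. Both values are nonnegative, and they vanish together only at $(1,1)$. As $|\bar u_j|<\frac12$, the first sum is positive for every other mixture under consideration. At $(1,1)$, the second sum vanishes only if all columns in the support of $\gamma$ coincide. In that case $\gamma^\top C\gamma>0$, because the common column is not constant.

For $(c)$, take $m=2$, a fixed nonconstant second column, and a nonconstant first column close to $\one$. The matrix is admissible, and $M_{11}$ is close to $c_0+c_1/2<0$. Near the vertex $(1,0)$, the value $f_1$ is close to $M_{11}$ and $f_2$ is close to $0$. Hence $\gamma_2^k/\gamma_1^k$ decreases geometrically there. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:conv}}
By Proposition~\ref{prop}, every sequence stays in a compact subset of $\K_+^{m-1}$. Since $\mu>0$, interior equilibria correspond by scaling to the positive solutions of
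\begin{equation}\label{eq:scal}
x_j(Mx)_j=1\qquad\forall j\in\{1,\dots,m\}.
\end{equation}
It suffices to show that \eqref{eq:scal} has at most one positive solution, and that $f_{\max}-f_{\min}\to0$ along every sequence, where $f_{\max}$ and $f_{\min}$ are the largest and smallest of the $f_j$.

\step{1}{Symmetric positive semidefinite matrices}
The solutions of \eqref{eq:scal} are the critical points of the strictly convex function $\frac12x^\top Mx-\sum_j\log x_j$, so there is at most one. Consider the scale-invariant function
\[
P(\gamma):=\frac m2\log(\gamma^\top M\gamma)-\sum_j\log\gamma_j,
\]
which is at least $\frac m2\log\mu$. Put $\bar f:=\gamma^\top M\gamma/m\in(0,L/2]$, $\tau':=\tau/(1-\tau\bar f)$ and $d_j:=\tau'(f_j-\bar f)$. Then $\tau'L\le\frac27$, $|d_j|\le\frac37$ and $\sum_jd_j=0$. The vector $T_h(\gamma)$ is proportional to $\gamma'':=(\gamma_j(1-d_j))_j$, and by symmetry of $M$,
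\[
\gamma''^\top M\gamma''\le m\bar f-\frac2{\tau'}\sum_jd_j^2+L\sum_jd_j^2\le m\bar f-6L\sum_jd_j^2.
\]
Using $\log(1+t)\le t$, and $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$, we get
\[
P(T_h(\gamma))-P(\gamma)\le\Big(1-\frac{3L}{\bar f}\Big)\sum_jd_j^2\le-5\sum_jd_j^2.
\]
So $d\to0$ along the sequence, as required.

\step{2}{Positive matrices}
Let $x,y$ be positive solutions of \eqref{eq:scal}, and let $p$ and $q$ be the largest and smallest of the ratios $x_j/y_j$. If $p>q$, the equation at a maximizing index gives $pq<1$, while the equation at a minimizing index gives $pq>1$. Hence $p=q$, and then $x=y$.

Along a given sequence, the stochastic matrix $A_{jl}:=M_{jl}\gamma_l/(M\gamma)_j$ has entries at least some $\delta>0$. For the vector \eqref{eq:un},
\[
f_j(\gamma')=f_j\,(1-\tau f_j)\,\big(1-\tau(Af)_j\big),\qquad f_{\min}+\delta(f_{\max}-f_{\min})\le(Af)_j\le f_{\max}.
\]
Since $t\mapsto t(1-\tau t)$ increases on $[0,L]$, one step multiplies the ratio $f_{\max}/f_{\min}$ by at most $1-\tau\delta(f_{\max}-f_{\min})$. The ratio stays at least $1$, so $f_{\max}-f_{\min}\to0$.

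Finally, $M_{jl}=\widetilde\Phi_j+\frac12$ for the mixture $(0,0)$, and $M=\frac12\one\one^\top+bC$ for $(0,\frac12)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:univ}}

Fix a Riemannian metric on $\N$. Choose $\vartheta_0$ large and a small $C^1$-open neighborhood $\U$ of $Y/\vartheta_0$, so that every $Y'\in\U$ has two properties. Its flow satisfies $\|D\psi^t\|\le e^{|t|/4}$. The field $\vartheta_0Y'$ and its time-one map are $\eps_0/2$-close in $C^1$ to $Y$ and its time-one map.

We say that a $C^2$ vector field \emph{carries} $\U$ if it has an invariant manifold which is the image of a $C^2$ embedding of $\N$, the induced field on $\N$ belongs to $\U$, and the linearized flow on the normal (quotient) bundle decays exponentially at a uniform rate greater than $\frac12$. Such a manifold is attracting and $2$-normally hyperbolic. We use three facts, in which $G$ and $H$ are smooth.
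\begin{itemize}
\item[(F1)] If a field carries $\U$, so does every field that is sufficiently $C^2$-close to it near the manifold. This is the persistence theorem for normally hyperbolic manifolds \cite{F71}, \cite[Theorem 4.1]{HPS}. The perturbed manifold is $C^2$-close to the original one.
\item[(F2)] Let $c>0$. If $\dot x=G(x,H(x)/c)$ carries $\U$, then so does
\[
\dot x=G(x,q),\qquad \eps\dot q=H(x)-(c+\eps)q
\]
for small $\eps>0$. Indeed, by \cite{F79} this system has, over any compact set, a locally invariant $C^3$ graph that tends to $q=H(x)/c$ in $C^2$ and attracts at a rate of order $1/\eps$. Apply (F1) on that graph.
\item[(F3)] Let $c>\frac12$. If $\dot x=G(x)$ carries $\U$, then so does $\dot x=G(x)$, $\dot\xi=-c\,\xi+H(x)$. The new manifold is the graph of $\int_0^\infty e^{-ct}H\circ\psi^{-t}\,dt$ over the old one. It is $C^2$ because the first two derivatives of $\psi^{-t}$ are $O(e^{t/2})$.
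\end{itemize}
The proof has six steps. Step~1 finds a simple system that carries $\U$. Step~2 selects three special columns, and is the only place where the mixture matters. Steps~3 to~5 rebuild the simple system from columns near these three, and Step~6 passes to a data matrix. Each small parameter is fixed before the next one is chosen, so we reuse the letters $\eps$ and $\delta$.

\step{1}{One scalar feedback suffices}
Let $D:=2\dim\N+1$. We claim that for any distinct reals $\lambda_1,\dots,\lambda_D$ there is a smooth $F:\R^D\to\R$ such that
\begin{equation}\label{eq:diag}
\dot p_i=\lambda_ip_i+F(p),\qquad i=1,\dots,D,
\end{equation}
carries $\U$. The pair $(\operatorname{diag}(\lambda_i),\one)$ is controllable, by the Vandermonde determinant. After a linear change of variables and the addition of a linear function to $F$, we may therefore consider instead
\begin{equation}\label{eq:chain}
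\dot x_i=x_{i+1}\quad(i<D),\qquad \dot x_D=F(x).
\end{equation}
Takens' theorem \cite[Theorem 3]{T} states that, for a generic pair of a vector field $Y'$ and a function $y$ on $\N$, the map $(y,Y'y,\dots,Y'^{D-1}y)$ is an embedding into $\R^D$. Choose such a smooth pair with $Y'\in\U$ and identify $\N$ with its image. If $F=F_0$ is any smooth extension of $Y'^Dy$, then $\N$ is invariant for \eqref{eq:chain} with induced field $Y'$.

We make $\N$ attracting by a Gramian feedback, as in \cite{Cheng}. Let $\psi^t$ be the flow of $Y'$, let $\Psi^t$ be the linearized flow on the normal bundle, and let $B(x)$ be the class of the last coordinate vector in the normal space at $x$. Set
\[
\Gamma(x):=\int_0^1e^{-2t}\,\big(\Psi^{-t}B(\psi^tx)\big)\big(\Psi^{-t}B(\psi^tx)\big)^\top dt.
\]
The linearization of \eqref{eq:chain} along an orbit, with a control added to the last equation, is a chain of integrators up to feedback. It is thus controllable on $[0,1]$, and so is its quotient. Hence $\Gamma(x)$ is positive definite, and it is smooth in $x$.

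Add to $F_0$ a smooth function that vanishes on $\N$ and has normal derivative $-B^\top\Gamma^{-1}$. Trivialize the normal bundle along an orbit by means of $\Psi^t$. The new normal equation is $\dot\zeta=-BB^\top\Gamma^{-1}\zeta$, and differentiating the integral gives $\dot\Gamma\succeq2\Gamma-BB^\top$. Consequently
\[
\frac d{dt}\,\zeta^\top\Gamma^{-1}\zeta\le-2\,\zeta^\top\Gamma^{-1}\zeta-(B^\top\Gamma^{-1}\zeta)^2.
\]
Since $\N$ is compact, the normal rate is at least $1$. This proves the claim.

\step{2}{Three special columns}
Let $n_0\ge D+5$ be a power of two. Let $\one,e_1,e_2,\dots$ be a basis of $\R^{n_0}$ with entries $\pm1$ that is orthonormal for $\langle\cdot,\cdot\rangle$. Put $E:=\operatorname{span}(\one,e_1,e_2,e_3)$ and $\mathcal C:=(-\frac12,\frac12)^{n_0}$.

A \emph{population} is a finite family of vectors $u_j\in\mathcal C$, called types, with proportions $\pi_j>0$ summing to one. Its dispersions are
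\[
\nu^g:=\sum_{j,l}\pi_j\pi_l|\bar u_j-\bar u_l|,\qquad \nu^\omega:=\frac1{n_0^2}\sum_{i,t}\Big|\sum_j\pi_j\big((u_j)_i-(u_j)_t\big)\Big|,
\]
and they determine $a$ and $b$. With all kinships replaced by $1$, formula \eqref{eq:M} becomes the kernel
\[
\Mk(u,u'):=c_0+c_1\bar u+a|u|^2+S(u,u'),\qquad S(u,u'):=2b\langle u^\circ,u'^\circ\rangle-a\langle u,u'\rangle.
\]
On vectors of mean zero, $S=\theta\langle\cdot,\cdot\rangle$ with $\theta:=2b-a$.

We shall find $u_+,u_-,u_*\in E\cap\mathcal C$ such that the population $(u_+,u_-)$ with equal proportions has positive dispersions, and its kernel satisfies the four conditions below.
\begin{itemize}
\item[(S1)] For some $\chi\in(0,1)$, the point $z:=\chi u_++(1-\chi)u_-$ and the numbers $\phi_\pm:=\Mk(u_\pm,z)$ satisfy $2\chi\phi_+=2(1-\chi)\phi_-=:\lambda>0$.
\item[(S2)] We have $\Mk(u_*,z)=0$ and $\mu_*:=\Mk(u_*,u_*)>0$. The differential $\ell$ of $\Mk(\cdot,z)$ at $u_*$ is nonzero.
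\end{itemize}
Then $\mu_*=S(u_*,u_*-z)$. Define $v:=u_+-u_-$ and
\begin{gather*}
\Pi w:=w-\frac{S(u_*,w)}{\mu_*}(u_*-z),\qquad Q(w,w'):=S(w,\Pi w'),\\
\Lambda(w):=\chi(1-\chi)\,S\Big(\frac{u_+}{\phi_+}-\frac{u_-}{\phi_-},\,w\Big),\qquad W:=\{w:\ \ell(w)=0,\ Q(w,v)=0\}.
\end{gather*}
Note that $\Pi(u_*-z)=0$ and $S(u_*,\Pi w)=0$ for all $w$. The remaining conditions are as follows.
\begin{itemize}
\item[(S3)] $\Lambda(v)>-\frac12$ and $\Lambda(\Pi v)>-\frac12$.
\item[(S4)] The form $Q$ is not symmetric on $W\cap E$, and $\theta\,Q(w,w)<0$ for some $w\in W\cap E$.
\end{itemize}

\smallbreak\noindent\emph{The case $\alpha>0$.}
Take $u_\pm:=\frac14e_1\pm\eps(\one+e_3)$ with $\eps$ small. Then $a=\alpha/\eps$, $b=4\beta$ and $\theta<0$. For $u,u'$ on the segment $[u_-,u_+]$ we have $\Mk(u,u')=1-\beta/2+O(\eps)$, so (S1) follows from the intermediate value theorem. Also $S(u_\pm,v)=O(\eps)$, and hence $\Lambda(v)=O(\eps)$.

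The function $\Mk(u,u)=c_0+c_1\bar u+2b|u^\circ|^2$ does not depend on $\eps$. Consider
\[
u^0:=\tfrac18e_1+s\,e_2+t\,(\one-e_3),\qquad s^2+2t^2=\tfrac1{64},\quad s>0.
\]
For $t=0$ we have $\Mk(u^0,u^0)=1-3\beta/4$, and $c_1\neq0$ if $b=0$. We can thus fix a small $t$ with $u^0\in\mathcal C$, $\Mk(u^0,u^0)>0$ and $c_1\ne4bt$. After division by $a$, the equations $\Mk(u,z)=0$ and $S(u,\one+e_3)=0$ tend, as $\eps\to0$, to
\[
\langle u,u-\tfrac14e_1\rangle=0,\qquad\langle u,\one+e_3\rangle=0.
\]
The point $u^0$ is a regular solution of this system in $E$. So the original equations have a solution $u_*\in E$ that tends to $u^0$. This gives (S2). It also gives $\Pi v=v$, and therefore (S3).

The plane $W\cap E$ tends to the span of $e_1$ and $e':=s(\one-e_3)-2te_2$. Moreover,
\[
a^{-2}Q(w,w')\longrightarrow-\langle w,u^0-\tfrac14e_1\rangle\langle u^0,w'\rangle/\Mk(u^0,u^0),
\]
and the limit is positive for $w=w'=e_1$. This proves the second half of (S4).

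For the first half, let $J(w):=c_1\bar w+4b\langle u_*^\circ,w\rangle$ be the differential of $u\mapsto\Mk(u,u)$ at $u_*$. If $\ell(w)=0$, then $S(w,u_*-z)=J(w)-S(u_*,w)$. Thus on $W$ the form $Q$ differs from a symmetric form by $-J(w)S(u_*,w')/\mu_*$. On the pair $(e_1,e')$, the functional $a^{-1}S(u_*,\cdot)$ tends to $(-\frac18,0)$, while $J(e')\to s(c_1-4bt)\ne0$. So the two functionals are linearly independent on $W\cap E$ for small $\eps$, and $Q$ is not symmetric there.

\smallbreak\noindent\emph{The case $\alpha=0$ and $\beta\notin\{0,\frac12\}$.}
Now $a=0$, $c_1\ne0$ and $c_0-c_1/2=\frac12$. Choose $s_\pm\in(-\frac12,\frac12)$ so that $c_\pm:=c_0+c_1s_\pm$ satisfy $0<c_+<c_-$, and put $t_0:=(c_--c_+)/2$. Fix $\delta\in(0,t_0/4)$ with $|s_\pm|+\delta<\frac12$, and take
\[
u_\pm:=s_\pm\one\pm\delta e_1+\eps e_3
\]
with $\eps$ small. Then $\theta=2\beta/\eps$. If we write $2\chi-1=t/(\theta\delta^2)$, then
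\[
\phi_\pm=c_\pm\pm t+2\beta\eps,\qquad \theta z^\circ=(t/\delta)e_1+2\beta e_3.
\]
As $\eps\to0$, the equation in (S1) becomes $c_++t=c_--t$. It therefore has a solution $t\to t_0$, and $\lambda>0$. The vector $u_*:=\frac14e_2-(c_0\delta/t)e_1\in\mathcal C$ satisfies (S2), since $\mu_*=c_0+\theta|u_*|^2$ and $\ell(\one)=c_1$.

As $\eps\to0$, the functional $\Lambda/\theta$ tends to a positive multiple of $\langle v^\circ,\cdot\rangle$, where $v^\circ=2\delta e_1$. Since $z^\circ\to0$, the vector $(\Pi v)^\circ$ tends to the component of $v^\circ$ orthogonal to the limit of $u_*$. That component is nonzero. Both numbers in (S3) are thus positive for small $\eps$.

In this case $Q$ depends only on the centered parts of its arguments. Since $\ell(\one)\ne0$, every centered vector of $E$ is the centered part of a unique element of $E\cap\ker\ell$. Let $w_*$ be the element with $w_*^\circ=u_*$. Then $Q(w_*,\cdot)=0$, so $w_*\in W$. The vectors $u_*$, $v^\circ$ and $u_*-z^\circ$ are linearly independent, hence so are $(\Pi w_*)^\circ$ and $(\Pi v)^\circ$. There is therefore $w\in W\cap E$ with $Q(w,w_*)\ne0=Q(w_*,w)$. Finally, $Q(w+sw_*,w+sw_*)=Q(w,w)+sQ(w,w_*)$ takes both signs as $s$ varies. This proves (S4).

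\smallbreak
From now on these vectors, and the objects $\Mk,S,\Pi,Q,\Lambda,W$, are fixed. Observe that $E^\perp\subset W$, and that $Q(w,w')=Q(w',w)=\theta\langle w,w'\rangle$ whenever $w\in E^\perp$.

\step{3}{A network that carries $\U$}
By a \emph{response} we mean a function $\sigma(p)=-sp$, or a function $\sigma(p)=s/(p+t)$ on $p>-t$, where $s>0$ and $t\in\R$. We claim that there are finitely many $w_j\in W$ and responses $\sigma_j$ such that
\begin{equation}\label{eq:net}
\dot p_j=-p_j+\sum_lQ(w_j,w_l)\,\sigma_l(p_l)
\end{equation}
carries $\U$. The idea is to use a vector $w_0$ with $Q(w_0,w_0)$ small and positive as an amplifier.

The inequality in (S4) defines a nonempty open subset of $W\cap E$, which cannot lie in the kernel of the antisymmetric part of $Q$. So there are $w',w''\in W\cap E$ with
\[
\theta Q(w',w')<0,\qquad \varrho:=Q(w'',w')-Q(w',w'')\ne0.
\]
For small $\eps\ge0$, define $t_\eps>0$ by $Q(w',w')+\theta t_\eps^2=\eps^2$, and put
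\[
w_0:=w'+t_\eps e_4,\qquad \hat w:=w''-\frac{Q(w',w'')}{\theta t_\eps}e_4,\qquad w_i:=\hat w+e_{4+i}\quad(1\le i\le D).
\]
For $1\le i,l\le D$ we then have
\[
Q(w_0,w_0)=\eps^2,\quad Q(w_0,w_i)=0,\quad Q(w_i,w_0)=\varrho,\quad Q(w_i,w_l)=\theta\delta_{il}+Q(\hat w,\hat w).
\]
Let $\hat q$ be the value of $Q(\hat w,\hat w)$ at $\eps=0$.

Apply Step~1 with $\lambda_i:=-1-i\theta$, and fix a closed ball in $\R^D$ whose interior contains the invariant manifold. The functions $(1+y\cdot p)^{-1}$, with $y$ in a small neighborhood of $0$, span a dense subspace of $C^2$ on this ball. Indeed, their derivatives in $y$ at $0$ give all monomials. By (F1), we may therefore assume that $F$ in \eqref{eq:diag} is a finite sum
\[
F(p)=-\hat q\sum_{l=1}^Dl\,p_l-\varrho\sum_{j>D}\frac{\zeta_j}{1+y_j\cdot p},\qquad \zeta_j\in\R,
\]
with positive denominators on the ball. For $j>D$ put
\[
w_j:=\sum_{i=1}^Dy_{ji}w_i+\frac{\eps\zeta_j}{\theta t_\eps}e_4,\qquad\text{so that}\quad Q(w_0,w_j)=\eps\zeta_j.
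\]
Take $\sigma_i(p):=-ip$ for $1\le i\le D$ and $\sigma_j(p):=\eps/(1+p)$ for $j>D$. Consider, for $j\ge1$, the system
\begin{equation}\label{eq:schur}
\dot p_j=-p_j+\sum_{l\ge1}\Big[Q(w_j,w_l)-\frac{Q(w_j,w_0)\,Q(w_0,w_l)}{\eps^2}\Big]\sigma_l(p_l).
\end{equation}
As $\eps\to0$ it converges, in $C^2$ on compact sets, to
\begin{align*}
\dot p_i&=\lambda_ip_i-\hat q\sum_{l=1}^Dl\,p_l-\varrho\sum_{j>D}\frac{\zeta_j}{1+p_j}&&(i\le D),\\
\frac d{dt}\Big(p_j-\sum_{i\le D}y_{ji}p_i\Big)&=-\Big(p_j-\sum_{i\le D}y_{ji}p_i\Big)&&(j>D).
\end{align*}
The limit has an invariant subspace that attracts at rate $1$, and on this subspace it equals \eqref{eq:diag}. So the limit carries $\U$, and by (F1) so does \eqref{eq:schur} for a small $\eps>0$, which we fix.

Now add the index $0$, with $\sigma_0(p):=-p/\delta$. In the variable $q:=\sigma_0(p_0)$, equation \eqref{eq:net} for $j=0$ reads
\[
\delta\dot q=-\sum_{l\ge1}Q(w_0,w_l)\sigma_l(p_l)-(\eps^2+\delta)q.
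\]
Thus \eqref{eq:net} has the form in (F2), with reduced system \eqref{eq:schur}. It carries $\U$ for small $\delta$.

\step{4}{From the network to columns near $u_*$}
By (S2), the set $\Sigma:=\{u\in\mathcal C:\Mk(u,z)=0\}$ is a smooth hypersurface near $u_*$, with tangent space $\ker\ell\supset W$. We claim that there are finitely many $u_j\in\Sigma$ near $u_*$, constants $d_j\in\R$, and responses of the special form $\sigma_j(p)=s_j/p$, such that
\begin{equation}\label{eq:rare}
\dot\xi=-\xi-\Lambda(\eta),\qquad \dot p_j=-p_j+d_j+S(u_j,\eta),\qquad \eta:=\xi v+\sum_l\sigma_l(p_l)(u_l-z),
\end{equation}
carries $\U$.

With the vectors and responses of Step~3, consider first
\begin{equation}\label{eq:ext}
\dot\xi=-\xi-\Lambda(\Pi\eta'),\qquad\dot p_j=-p_j+Q(w_j,\eta'),\qquad\eta':=\xi v+\sum_l\sigma_l(p_l)w_l.
\end{equation}
Since $Q(w_j,v)=0$, the equations for $p$ are exactly \eqref{eq:net}. By (S3) and (F3), system \eqref{eq:ext} carries $\U$.

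Choose $u_j=u_*+\delta w_j+O(\delta^2)$ in $\Sigma$. By (F1), for small $\delta$ we may replace $w_j$ by $(u_j-u_*)/\delta$ in \eqref{eq:ext}. Passing to the variables $\delta p_j$ and the responses $\delta^{-1}\sigma_j(\cdot/\delta)$, we may then take $w_j=u_j-u_*$.

Next consider \eqref{eq:rare} with these $u_j$ and $\sigma_j$, with all $d_j=0$, and with one more index $*$, whose column is $u_*$ and whose response is $\sigma_*(p):=-p/\eps$. Write $q:=\sigma_*(p_*)$ and $\eta=\eta''+q(u_*-z)$. Then
\[
\eps\dot q=-S(u_*,\eta'')-(\mu_*+\eps)q.
\]
In the reduced system $\eta=\Pi\eta''$. Since $\Pi(u_*-z)=0$ and $S(u_*,\Pi\,\cdot)=0$, that system is \eqref{eq:ext} with $w_j=u_j-u_*$. By (F2), system \eqref{eq:rare} carries $\U$ for small $\eps$.

It remains to give the responses the special form. Replace each linear response $-sp$ by
\[
\frac{st^2}{p+t}=st-sp+O(1/t)
\]
with $t$ large. Up to an error that is $C^2$-small on compact sets, this adds a constant vector to $\eta$. We remove its effect by translating $\xi$, which is possible because $1+\Lambda(v)\ne0$, and by adjusting the $d_j$. Hence (F1) applies. A translation of each $p_j$, again absorbed by $d_j$, now makes every response equal to $s_j/p$ on $p>0$.

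\step{5}{A population with rare types}
To a population we associate the following system on the simplex of its types:
\begin{equation}\label{eq:pop}
\dot x_j=x_j(g_j-\bar g),\qquad g_j:=-\frac{x_j}{\pi_j}\,\Mk^\pi\Big(u_j,\sum_lx_lu_l\Big),\qquad\bar g:=\sum_jx_jg_j.
\end{equation}
Here $\Mk^\pi$ is the kernel of that population.

Take the data of Step~4. Move each $u_j$ by $O(\eps)$ to a point $u_j^\eps\in\mathcal C$ with $\Mk(u_j^\eps,z)=\eps d_j$, and give it the proportion $\pi_j:=\eps^2s_j/\lambda$. Divide the remaining proportion equally between $u_+$ and $u_-$. The dispersions differ by $O(\eps^2)$ from those in Step~2, so $\Mk^\pi=\Mk+O(\eps^2)$. Introduce coordinates $(\xi,p)$ by
\[
x_j=\frac{\eps s_j}{p_j},\qquad x_+=Z(\chi+\eps\xi),\qquad x_-=Z(1-\chi-\eps\xi),\qquad Z:=1-\sum_{j\ne\pm}x_j.
\]
All errors below are in $C^2$ on compact subsets of $\{p>0\}$. The barycenter of the types with weights $x$ is $z+\eps\eta+O(\eps^2)$, with $\eta$ as in \eqref{eq:rare}. By (S1),
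\begin{align*}
g_j&=-\frac\lambda{p_j}\big(d_j+S(u_j,\eta)\big)+O(\eps)\qquad(j\ne\pm),\\
g_+&=-\lambda Z\Big(1+\frac{\eps\xi}\chi+\frac{\eps S(u_+,\eta)}{\phi_+}\Big)+O(\eps^2),\\
g_-&=-\lambda Z\Big(1-\frac{\eps\xi}{1-\chi}+\frac{\eps S(u_-,\eta)}{\phi_-}\Big)+O(\eps^2).
\end{align*}
In particular $\bar g=-\lambda+O(\eps)$. System \eqref{eq:pop} is equivalent to
\[
\dot p_j=-p_j(g_j-\bar g),\qquad\eps\dot\xi=(\chi+\eps\xi)(1-\chi-\eps\xi)(g_+-g_-).
\]
Substituting the expansions, we see that its vector field, divided by $\lambda$, equals that of \eqref{eq:rare} up to $O(\eps)$. For small $\eps$ this field carries $\U$, and $\bar g<-\frac34\lambda$ near the invariant manifold. By (F1), both properties survive when we perturb the proportions to rational numbers.

\step{6}{Data matrices and discrete time}
Choose $m$ so that every $m\pi_j$ is an integer. Form $\Phi^0$ from $m\pi_j$ copies of the column $\frac12\one+u_j$ for each type $u_j$ of this population, and repeat all rows equally often, so that $n\ge m+2$. The matrix is admissible and has the dispersions of the population.

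The weights that are constant on each type form an invariant set for \eqref{eq:ode}. Use the total weights $x_j$ of the types as coordinates on it. By \eqref{eq:kin} and Lemma~\ref{lem}, the restriction of $mR_{\Phi^0}$ has the form \eqref{eq:pop}, with a matrix that tends to $(\Mk^\pi(u_j,u_l))$ as $n,m\to\infty$. So the restriction of $(m/\lambda)R_{\Phi^0}$ carries $\U$ for large $n,m$.

The complementary directions are spanned by vectors $\zeta$ that are supported on one type $j$ and have zero sum. Such a vector satisfies $M\zeta=0$, and the linearization of $mR_{\Phi^0}$ acts on it by
\[
\dot\zeta=(2g_j-\bar g)\,\zeta=\Big(2\frac{\dot x_j}{x_j}+\bar g\Big)\zeta.
\]
Hence $\zeta/x_j^2$ decays at a rate greater than $\frac34\lambda$. It follows that $(m/\lambda)R_{\Phi^0}$ carries $\U$ in the whole simplex. The field $R_\Phi$ is polynomial, with coefficients that are continuous in $\Phi$. So (F1) gives $(a)$ on a neighborhood $\mathcal O$ of $\Phi^0$, with $\vartheta:=\vartheta_0m/\lambda$.

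For $(b)$, note that $T_h=\mathrm{id}+hR_\Phi+O(h^2)$ in $C^2$. Hence $T_h^{\lceil\vartheta/h\rceil}$ tends in $C^1$ to the time-one map of $\vartheta R_{\Phi^0}$ as $(\Phi,h)\to(\Phi^0,0)$. Shrink $\mathcal O$ and take $h_1$ small. By \cite[Theorem 4.1]{HPS}, this power of $T_h$ has an attracting invariant manifold $\N_h$ that is $C^1$-close to the manifold of $\Phi^0$. Moreover, $\N_h$ is the largest invariant set of that power in a fixed neighborhood. The set $T_h(\N_h)$ lies in this neighborhood and is invariant under the same power, so $T_h(\N_h)\subset\N_h$. Equality follows because a power of $T_h$ maps $\N_h$ onto itself. The $C^1$ estimate now follows from the choice of $\U$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}
The equivalence follows from Theorem~\ref{thm:conv} and item $(b)$. For $(a)$, apply Theorem~\ref{thm:univ} to a finite set $\N$. The map $T_h$ fixes the resulting points, because it is close to the identity. For $(c)$, let $Y$ generate the suspension of a hyperbolic automorphism of the two-torus. Its time-one map has an invariant expanding cone field, and this property is $C^1$-open.

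For $(b)$, let $Y$ generate the rotation of a circle. Choose numbers $y_j\in[-1,1]$ such that $\sum_jy_jx_j$ takes both signs on the invariant circle of Step~5. In Step~6, append two rows whose entries on type $j$ are $1-2\delta\pm\delta y_j$, where $\delta>0$ is so small that all other entries are below $1-4\delta$. Their effect on $M$ vanishes as $n\to\infty$, so Step~6 is unchanged. One of these two options always has the highest score, and the sign of $\sum_jy_jx_j$ decides which. Near the circle, an angular coordinate increases along \eqref{eq:ode}, and each step of \eqref{eq:alg} advances it by an amount between two positive multiples of $h$. For $\Phi$ close to $\Phi^0$ and small $h$, every attracted orbit therefore returns infinitely often to an arc where the first option wins, and to an arc where the second one wins.

Finally, let $(\alpha,\beta)=(1,1)$. The set $\Omega$ of real $n\times m$ matrices with distinct rows and distinct columns is open, dense and connected, and the kinships are analytic on it. On some ball in $\mathcal O\cap\Omega$, the dispersion $\nu^g$ agrees with a nonzero linear function $\ell^g$ of the column averages, and $\nu^\omega$ agrees with $\ell^\omega:=\langle y,\sum_ju_j\rangle$ for some $y\perp\one$. On this ball $\det(\nu^g\nu^\omega M)$ equals
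\[
\det\big(\ell^\omega\,\kappa^g_{jl}\langle u_j,u_j-u_l\rangle+\ell^g\,C_{jl}\big)_{j,l}.
\]
This expression is continuous everywhere and analytic on $\Omega$. Since $n\ge m+2$, there is a matrix with entries in $(0,1)$ and $\ell^g\ne0$ whose vectors $u_j^\circ$ are linearly independent and orthogonal to $y$. There the expression equals $\det(\ell^gC)\ne0$. So it cannot vanish on the whole ball. \hfill$\square$

\section{An illustrative example}\label{sec:example}

Theorem~\ref{thm:univ} produces an open set of initial weights from which the algorithm fails to converge. In the following example it fails from almost every initial weight. The proof does not use that theorem.

Take four types of columns, with multiplicities $(N_1,\dots,N_4):=(1,1,1,80202)$, so that $m=80205$. Set
\[
U:=\begin{bmatrix}1&-1&0&-201\\0&-1&1/200&1\\0&1&0&-200\end{bmatrix},\qquad
H:=\frac1m\sum_{i=1}^3\Big|\sum_{j=1}^4N_jU_{ij}\Big|,\qquad s:=\frac{2(m-1)}{m^2H},
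\]
and put $U_{ij}:=0$ for $3<i\le n$. Let the $i$th entry of a column of type $j$ be $\frac12+\delta(U_{ij}+s)$ if $j=1$, and $\frac12+\delta U_{ij}$ otherwise. The data thus consist of three outliers and many identical ordinary options.

\begin{proposition}[Non-convergence from almost every initial weight]
Let $(\alpha,\beta)=(1,1)$. For all small $\delta>0$ and all $n$ large enough in terms of $\delta$, this matrix has exactly one interior equilibrium. For every $h\in(0,h_0)$ and almost every $\gamma^0\in\K_+^{m-1}$, the sequence \eqref{eq:alg} does not converge.
\end{proposition}

\begin{proof}
As $n\to\infty$,
\[
\nu^g\to\delta s^2H,\qquad n\nu^\omega\to2\delta H,\qquad nC\to2\delta^2\big(U^\top U+O(\delta)\big),
\]
where we index matrices by types. Hence $(H/\delta)M\to M^0+O(\delta)$, where $M^0$ is obtained from $U^\top U$ by adding $(0,1,1,1)$ to the first row.

Since $\mu>0$, the $f_j$ have a common positive value at an interior equilibrium, so equal columns have equal weights there. After scaling, the total weights of the types solve
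\begin{equation}\label{eq:ex}
x_j(Mx)_j=N_j,\qquad j=1,\dots,4.
\end{equation}
With $x^0:=(1,1,200,1)$ we find
\[
B:=\operatorname{diag}(x^0)\,M^0\operatorname{diag}(x^0)=\begin{bmatrix}1&0&200&-200\\-1&3&-1&0\\0&-1&1&1\\-201&0&1&80402\end{bmatrix}.
\]
The row sums of $B$ are the $N_j$, so $x^0$ solves \eqref{eq:ex} for $M^0$. The diagonal of $B$ is positive, and its other principal minors, in lexicographic order, are
\begin{center}
\begin{tabular}{ll}
order two: & $3,\ 1,\ 40202,\ 2,\ 241206,\ 80401$;\\
order three: & $202,\ 120606,\ 1,\ 160801$;\\
order four: & $16040401$.
\end{tabular}
\end{center}
So $M$ has positive principal minors for small $\delta$ and large $n$. For such a matrix, every $y\ne0$ has an index with $y_j(My)_j>0$ \cite{GN}. The difference $y$ of two positive solutions $x,x'$ of \eqref{eq:ex} satisfies $y_j(My)_j=-N_jy_j^2/(x_jx_j')\le0$ for all $j$. Hence there is at most one solution.

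For $M^0$, the linearization of \eqref{eq:ode} at $x^0$ in the logarithms of the type weights is a positive multiple of $-(I+\operatorname{diag}(N_j)^{-1}B)$, acting on $\R^4/\R\one$. The characteristic polynomial of this operator is $t^3+A_1t^2+A_2t+A_3$, where
\[
A_1=8+\frac{200}{80202},\qquad A_2=19-\frac{39001}{80202},\qquad A_3=214-\frac{199604}{80202}.
\]
Since $A_1A_2<153<211<A_3$, the Routh--Hurwitz criterion gives two roots with positive real part. As $A_3\ne0$, the equilibrium and this instability persist for small $\delta$ and large $n$.

At the equilibrium, $DT_h=I+h'DR_\Phi$ for some $h'>0$, so $DT_h$ has an eigenvalue of modulus greater than one. It is also invertible: in logarithmic coordinates it is induced by a matrix whose distance from $I$ in the row-sum norm is at most $2\tau L/(1-\tau L)\le\frac23$. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose orbits stay near the equilibrium form a null set. The map $T_h$ is analytic with a Jacobian that does not vanish identically, so preimages of null sets are null. Thus almost no sequence converges to the equilibrium. Proposition~\ref{prop} excludes limits on the boundary.
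\end{proof}

\section{Evolutionary interpretation and related work}\label{sec:disc}

\subsection{Why two mixtures are exceptional}
For large data, the pressure that a gene $u'$ exerts on a gene $u$ is close to $\Mk(u,u')$. It consists of a reciprocal part $S(u,u')$ and a private cost $c_0+c_1\bar u+a|u|^2$. At $(0,0)$ the reciprocal part is absent. At $(0,\frac12)$ the private cost is the same for all genes. For every other mixture the two parts interact, and $\Mk$ is a symmetric kernel plus one asymmetric term of rank one. Rare genes that feel almost no net pressure react sharply to changes in the population. The proof shows that they can amplify this single asymmetry into arbitrary dynamics.

\subsection{Scope of the results}
Theorem~\ref{thm:univ} is a worst-case statement, like the requirement of \cite{W26} that it refutes. The matrices it constructs are large and contain many nearly equal columns, and the attracting manifolds are small. We make no claim about typical data. On a given dataset the criteria of Theorem~\ref{thm:conv} can be tested before the simulation is run. For fixed data, $M$ has positive entries for all mixtures close enough to $(0,0)$, but that neighborhood cannot be chosen independently of the data.

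\subsection{Related literature}
The closest works are \cite{DDW,W25,W26}, from which we take the model and the question. Background on replicator dynamics and permanence can be found in \cite{HS}. Discrete replicator-type maps are known to become chaotic at large step sizes \cite{FM}. The behavior found here is already present in continuous time, so damping does not remove it.

\smallbreak\noindent
Equation \eqref{eq:scal} is the classical diagonal scaling problem \cite{MO}, and for a covariance matrix it defines the equal risk contribution portfolio \cite{MRT}. The uniqueness arguments in the proof of Theorem~\ref{thm:conv} are standard for that problem, and the function $P$ is a potential of Karmarkar type \cite{Kar}. The convergence of \eqref{eq:alg} to these points is what we add.

\smallbreak\noindent
The realization of prescribed dynamics on an attracting manifold goes back to Smale \cite{Smale} for competing species. Vakulenko \cite{Vak} developed it for neural networks with freely chosen couplings. Fiedler and Pol\'a\v cik \cite{FP} showed that one nonlocal term can give a gradient-like parabolic equation complicated dynamics. Maass, Joshi and Sontag \cite{MJS} used one scalar feedback to simulate scalar equations of any order. Step~1 combines this last idea with the theorem of Takens \cite{T} and the feedback of Cheng \cite{Cheng}. The difficulty specific to feature weighting is that neither the couplings nor the feedback can be chosen. Both must arise from the columns of one data matrix, which also determine the normalizing constants. Steps~2 to~6 address this.

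\end{document}
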